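# How much does a block-wise structure protect a network against outliers and missing values?

Claude

*Autonomous unpublished manuscript*

**Summary** Moscone, Tosetti and Vinciotti (2017) estimate a Gaussian network of $G$ blocks, each of $M$ units, from block averages over $T$ periods, and recommend this approach for data with outliers or missing values. We determine how much protection the blocks can give to any estimator. We assume known blocks, independent periods, and variance components bounded away from zero and infinity. Each cell is independently exposed, with known probability $\varepsilon\le1/10$, to an arbitrary data-dependent mechanism. Let $G\ge10$ and let $n=T/\ln G$ exceed a constant. If exposed cells may be overwritten, the minimax element-wise error for the covariance matrix of the block averages is of order
$$\frac1{\sqrt n}+\frac{\varepsilon}{\min\{\sqrt{\ln(e+n\varepsilon^2)},\ \sqrt{M\ln(1/\varepsilon)},\ M\}}.$$
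Thus blocks reduce the usual contamination error $\varepsilon$, but for fixed $M$ some links remain unidentified. We also find the minimax rate when exposed cells may only be deleted. These rates determine the optimal Frobenius error for the between-block precision matrix when the number of links is proportional to $G$, and the weakest recoverable link when degrees are bounded.

**Keywords:** *Block-wise dependence, Cell-wise outliers, Graphical modelling, Minimax lower bounds, Non-ignorable missing values, Panels.*

## 1. INTRODUCTION

Large panels of firms, households or regions usually contain wrong and missing entries. This is a particular concern in graphical modelling, because errors that depend on the state of other units can look like links. With thousands of units, almost every period contains a damaged cell, so discarding the affected periods is not an option.

Moscone et al. (2017), henceforth MTV, study networks in which dependence varies only across known blocks of units. Their block-GLASSO applies the Graphical LASSO to block averages. They derive a convergence rate for clean data, and list the treatment of missing values and outliers among the advantages of the method, without a formal result. The suggestion is natural: the units of a block are repeated measurements of one variable, so sound cells should be able to stand in for damaged ones.

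In this paper, we find how far this suggestion can be taken when a fraction $\varepsilon\le1/10$ of randomly located cells can be damaged in a data-dependent way. Under the assumptions of Section 2, our upper and lower bounds on the element-wise error agree up to constants, jointly in $G$, $M$, $T$ and $\varepsilon$. There are three conclusions. First, blocks make consistent estimation possible under a fixed fraction of arbitrary outliers, provided that $M$ and $T/\ln G$ both diverge. The estimator uses exponential moments of block medians in place of averages. Second, for fixed $M$, outliers can hide links of order $\varepsilon/\min\{\sqrt{M\ln(1/\varepsilon)},M\}$ from a panel of any length, and cannot hide covariances of larger order. Third, non-ignorable missing values are handled at the optimal rate by block maxima. In that case, for fixed $G$ and $\varepsilon$, blocks of size polynomial in $T$ give no better rate than one unit per block.

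Cell-wise contamination was formalized by Alqallaf et al. (2009); see Hubert et al. (2026) for a review. The closest result for outliers is that of Loh and Tan (2018), who estimate an unstructured covariance matrix of $N$ variables with element-wise error of order $\sqrt{\ln N/T}+\varepsilon$. A term of order $\varepsilon$ is also unavoidable when whole observations are contaminated (Huber, 1964; Chen et al., 2018). Our upper bound is smaller than this by a factor that can diverge. The idea that redundancy among coordinates helps against corruption appears in Liu et al. (2021), in the estimation of means.

For non-ignorable missing values, Ma et al. (2024) and Verchand et al. (2026) show that Gaussian parameters remain estimable, at logarithmic rates. The case $M=1$ of our rate is of this type, and our contribution is its dependence on $M$. The block-wise model has been studied further, with clean data, by Bunea et al. (2020) and Eisenach et al. (2020). We know of no earlier minimax result for it under either form of damage.

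Section 2 sets out the model. Section 3 gives the estimator and the upper bounds, and Section 4 gives the example and the lower bounds. Section 5 concludes. Proofs are in the Appendix.

We write $\|\mathbf A\|_F$ for the Frobenius norm, $|\mathbf A|_\infty$ for the largest absolute entry and $|\mathbf A|_1$ for the sum of absolute entries. $F$ is the standard normal distribution function, $F'$ its density and $\bar F=1-F$. The positive constants $c$ and $C$ may change from line to line, and depend at most on the constant $K$ below.

## 2. BLOCK-WISE DEPENDENCE WITH DAMAGED CELLS

There are $N=GM$ units in $G$ known blocks of size $M\ge1$. For unit $i$ in block $g$, let
$$y_{it}=f_{gt}+\eta_{it},\qquad t=1,\dots,T,\tag{2.1}$$
where the vectors $\mathbf f_t\sim N(\mathbf 0,\boldsymbol\Sigma_G)$ and the errors $\eta_{it}\sim N(0,\gamma_g)$ are all independent. This is the covariance structure (2.4) of MTV. The block averages have covariance and precision matrices
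$$\boldsymbol\Psi=\boldsymbol\Sigma_G+M^{-1}\mathrm{diag}(\gamma_1,\dots,\gamma_G),\qquad\boldsymbol\Phi=\boldsymbol\Psi^{-1}.$$
Blocks $g\ne h$ are linked if $\phi_{gh}\neq0$, and $s$ is the number of non-zero off-diagonal entries of $\boldsymbol\Phi$.

For $i\in g$ and $j\in h\neq g$, the precision matrix $\boldsymbol\Theta$ of $\mathbf y_t$ has entry $\phi_{gh}/M^2$. Let $\boldsymbol\Theta_B$ be $\boldsymbol\Theta$ with its diagonal blocks set to zero. MTV state the Frobenius rate $M^{-1}\sqrt{(G+s)\ln G/T}$ for $\boldsymbol\Theta$. We work with $\boldsymbol\Theta_B$, because this is the part to which the factor $1/M$ applies. (The bound that their (A.3) gives for the contribution of the $\gamma_g$ is of order $\sqrt{G/T}$.)

**ASSUMPTION 2.1.** The eigenvalues of $\boldsymbol\Sigma_G$ and the $\gamma_g$ lie in $[1/K,K]$, for a known $K\ge2$. Also, $G\ge10$.

**ASSUMPTION 2.2.** The indicators $b_{it}$ are independent Bernoulli variables with known mean $\varepsilon\in(0,1/10]$, independent of the factors and errors. We observe $x_{it}$, which equals $y_{it}$ if $b_{it}=0$. If $b_{it}=1$, the cell is called *exposed*, and one of two schemes applies.

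- *Outliers:* $x_{it}$ is any real number.
- *Missing values:* $x_{it}$ either equals $y_{it}$ or is recorded as missing.

The mechanism making these choices may be randomized, and may depend on all factors, errors and indicators. The indicators are not observed.

Since an exposed cell can be left alone, $\varepsilon$ need only be an upper bound. The second scheme covers, for example, cells that go missing independently given the data, with arbitrary data-dependent probabilities of at most $\varepsilon$.

Block averages do not remove such damage. A single outlier can move an average arbitrarily far. For missing values, take independent blocks with unit variance components, and delete an exposed cell of block 2 whenever $\eta_{it}f_{1t}<0$. As $M\to\infty$, the average of the recorded cells of block 2 tends to
$$f_{2t}+\frac{\varepsilon\,\mathrm{sign}(f_{1t})}{\sqrt{2\pi}\,(1-\varepsilon/2)}.$$
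This limit has a spurious covariance with $f_{1t}$ that exceeds $\varepsilon/\pi$.

To state what can be achieved, put
$$n=\frac T{\ln G},\qquad\ell=\ln(e+n\varepsilon^2),\qquad\ell_M=\ln\Big(e+\frac{n\varepsilon^2}{\ln(eM)}\Big),$$
and $L=\min\{\sqrt\ell,\sqrt{M\ln(1/\varepsilon)},M\}$. Note that $L\ge1$. Define
$$r=\frac1{\sqrt n}+\frac\varepsilon L\qquad\text{for outliers},\tag{2.2}$$
$$r=\frac1{\sqrt n}+\frac{\varepsilon}{\sqrt{\ell_M(\ell_M+\ln M)}}\qquad\text{for missing values}.\tag{2.3}$$

## 3. BLOCK MEDIANS AND BLOCK MAXIMA

Unless they overwhelm a block, outliers can move its median only by an amount that does not grow with the factor. A link, by contrast, has an effect proportional to the factor. We therefore give extra weight to periods in which the factors are large, by using exponential moments. A related device appears in deconvolution with unknown noise variance (Matias, 2002).

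For non-negative $Z_1,\dots,Z_T$, let $\mathcal T(Z)$ be $1/T$ times their sum after the $\lfloor\tau T\rfloor$ largest have been discarded. For a set $I$ of $m$ units in one block, the summary $z_{It}$ and the tuning parameters are as follows.

| | Outliers | Missing values |
|---|---|---|
| $m$ | largest odd integer $\le M/2$ | $\max(1,\lfloor M/2\rfloor)$ |
| $z_{It}$ | median of $x_{it}$, $i\in I$ | maximum of $x_{it}$, $i\in I$ |
| $u$ | $c_1L$ | $c_1\sqrt{\ell_M}$ |
| $\tau$ | $120/n+8\varepsilon^{m/36}$ | $120/n$ |

Missing cells count as $-\infty$. For a series $w$, let $V(w)=\{\mathrm{median}_t|w_t|/F^{-1}(3/4)\}^2$.

**STEP 1.** For $g\le h$, fix disjoint sets $I\subset g$ and $J\subset h$ of size $m$, and set
$$\hat\sigma_{gh}=\hat\sigma_{hg}=\frac1{u^2}\ln\frac{\mathcal T(e^{u(z_I+z_J)})}{\mathcal T(e^{uz_I})\,\mathcal T(e^{uz_J})}.\tag{3.1}$$
With outliers and $M$ below a constant $M_0$, use instead $\{V(x_i+x_j)-V(x_i-x_j)\}/4$ for distinct units $i\in g$ and $j\in h$. The case $g=h$ is not needed when $M=1$. Undefined estimates are set to zero.

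**STEP 2.** Estimate $\delta_g=\sigma_{gg}+\gamma_g$ from one unit $i\in g$. Use $\hat\delta_g=V(x_i)$ for outliers and $\hat\delta_g=2u^{-2}\ln\mathcal T(e^{ux_i})$ for missing values. Put $\hat\psi_{gh}=\hat\sigma_{gh}$ for $g\ne h$, and $\hat\psi_{gg}=(1-1/M)\hat\sigma_{gg}+\hat\delta_g/M$.

**STEP 3.** Compute
$$\hat{\boldsymbol\Phi}=\arg\max_{\mathbf 0\prec\mathbf X\preceq K\mathbf I}\Big\{\ln\det\mathbf X-\mathrm{Tr}(\hat{\boldsymbol\Psi}\mathbf X)-\rho\sum_{g\ne h}|X_{gh}|\Big\},\tag{3.2}$$
and let $\hat{\boldsymbol\Theta}_B$ have between-block entries $\hat\phi_{gh}/M^2$. The eigenvalue constraint follows Loh and Wainwright (2017).

**THEOREM 3.1. (UPPER BOUND)** *Let Assumptions 2.1 and 2.2 hold. There are constants $c_1$, $M_0$ and $C_0$, depending only on $K$, with the following property. If $n\ge C_0$ and $\rho=C_0r$, then for every mechanism, with probability at least $1-1/G$,*
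$$|\hat{\boldsymbol\Psi}-\boldsymbol\Psi|_\infty\le C_0r,\qquad\|\hat{\boldsymbol\Theta}_B-\boldsymbol\Theta_B\|_F\le4K^2C_0\frac{\sqrt{G+s}}M\,r.$$

Links can be selected by passing $\hat{\boldsymbol\Psi}$ to the procedure of Cai et al. (2011).

**COROLLARY 3.1. (LINK RECOVERY)** *Suppose also that each block has at most $d$ links, with $d$ known, and that $|\phi_{gh}|>4K^2(d+1)C_0r$ for every link. Then the set of links can be recovered exactly with probability at least $1-1/G$.*

The three terms in $L$ are three separate limits on $u$. The sample must contain the periods that determine the exponential moment, which requires $u^2\lesssim\ell$. These periods must be more frequent than those in which outliers take over a block, which requires $u^2\lesssim M\ln(1/\varepsilon)$. Finally, one outlier moves a median by about $1/M$, and its effect on $e^{uz}$ is linear only while $u\lesssim M$. We next show that no estimator escapes any of these limits.

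## 4. NETWORKS THAT CANNOT BE TOLD APART

Let $p=\lfloor G/2\rfloor$ and $\gamma_g=1$ for all $g$. Suppressing $t$, let $f_1,\dots,f_p$ and $\xi_1,\dots,\xi_p$, together with $f_G$ if $G$ is odd, be independent standard normal variables. For a permutation $\pi$ of $\{1,\dots,p\}$ and $0\le\Delta<1/2$, set
$$f_{p+g}=\xi_g+\Delta f_{\pi(g)},\qquad g=1,\dots,p.\tag{4.1}$$
These models satisfy Assumption 2.1. If $\Delta=0$, the network is empty. Otherwise block $p+g$ is linked to block $\pi(g)$ alone, so that $s\le G$, and
$$|\phi_{p+g,\pi(g)}|=\frac{\Delta}{(1+1/M)^2+\Delta^2/M}\ge\frac\Delta5.\tag{4.2}$$

**THEOREM 4.1. (OBSERVATIONAL EQUIVALENCE)** *Consider the outlier scheme of Assumption 2.2, and let*
$$0<\Delta\le\max\Big\{\frac{\varepsilon}{4\sqrt{M\ln(2/\varepsilon)}},\ \frac\varepsilon{24M}\Big\}.$$
*There are mechanisms for model (4.1) and for the empty network under which the observed panels have exactly the same distribution, for every $T$.*

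**THEOREM 4.2. (LOWER BOUND)** *Consider either scheme of Assumption 2.2, with $G\ge10$, $M\ge1$ and $n\ge1$. There are an absolute constant $c>0$ and a finite family of models (4.1), each equipped with a mechanism, in which every link has $|\phi_{gh}|\ge cr$ and the following holds. For any estimators, each of these events has probability at least $1/2$ under some member of the family:*

*(a) $|\tilde{\boldsymbol\Psi}-\boldsymbol\Psi|_\infty\ge cr$;*

*(b) $\|\tilde{\boldsymbol\Theta}_B-\boldsymbol\Theta_B\|_F\ge c\sqrt G\,r/M$;*

*(c) the estimated set of links is wrong.*

Hence, for $n\ge C_0$, the minimax element-wise rate is $r$. For any fixed $d\ge1$, the Frobenius bound of Theorem 3.1 is optimal over networks with $s\le dG$, and the link strength required by Corollary 3.1 is of optimal order. Letting $T\to\infty$ in Theorem 3.1 shows that the order of $\Delta$ in Theorem 4.1 cannot be increased.

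For an illustration, fix $G$ and $\varepsilon$. With outliers, the optimal error is of order $1/\sqrt{\min(M,\ln T)}$. Blocks therefore restore consistency, but enlarging them beyond about $\ln T$ units does not improve the rate. With missing values and $M$ at most polynomial in $T$, the optimal error is of order $1/\ln T$, just as for $M=1$.

The term $\varepsilon/M$ in Theorem 4.1 requires a different argument from the other contamination terms. Those come from disguising a bounded shift of a block factor. The term $\varepsilon/M$ dominates when outliers are very rare, and the two laws must then be matched in tails where the required shift is too large to disguise in this way. We do this by combining Gaussian hypercontractivity with a coupling theorem.

## 5. CONCLUDING REMARKS

Under Assumptions 2.1 and 2.2, we have found the order of the protection that a block-wise structure gives against outliers and non-ignorable missing values. The protection exists, as MTV suggested, but averaging does not deliver it, and it grows slowly with the size of the panel.

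Our upper bounds use Gaussian factors and a known bound $\varepsilon$. Their constants have not been optimized, and we have not studied small-sample performance. Our lower bounds use data-dependent mechanisms, so they do not apply to values missing completely at random. The optimal Frobenius rate when $s/G\to\infty$ remains open.

## APPENDIX

### Trimmed means and order statistics

The first lemma is a variant of standard bounds for trimmed means; see Lugosi and Mendelson (2021).

**LEMMA A.1.** *Let $(Z_t^-,Z_t^+,D_t)$ be independent and identically distributed over $t$, with $0\le Z^-\le Z^+$, $E(Z^+)^2=\sigma^2\in(0,\infty)$, $D\in\{0,1\}$ and $ED\le\tau/4<1/4$. With probability at least $1-4e^{-\tau T/12}$, every non-negative sequence with $Z_t^-\le Z_t\le Z_t^+$ whenever $D_t=0$ satisfies*
$$EZ^--5\sigma\sqrt\tau\le\mathcal T(Z)\le EZ^++5\sigma\sqrt\tau.$$

**Proof:** Let $B=2\sigma/\sqrt\tau$, so that $P(Z^+>B)\le\tau/4$. By the Chernoff and Bernstein inequalities, each of the following fails with probability at most $e^{-\tau T/12}$:

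- at most $\tau T/2$ periods have $D_t=1$;
- at most $\tau T/2$ periods have $Z_t^+>B$;
- the average of $\min(Z_t^+,B)$ is at most its mean plus $\sigma\sqrt\tau$;
- the average of $\min(Z_t^-,B)$ is at least its mean minus $\sigma\sqrt\tau$.

Suppose that all four hold. Then every $Z_t>B$ is discarded, so $\mathcal T(Z)$ is within $\tau B$ of the average of $\min(Z_t,B)$. That average lies between the averages of $\min(Z_t^\pm,B)$, up to $\tau B/2$. Finally, truncation lowers $EZ^-$ by at most $\sigma^2/B$. These errors total at most $4.5\sigma\sqrt\tau$. □

Let $W_{(1)}\le\dots\le W_{(m)}$ be the order statistics of $m$ independent standard normal variables, each independently exposed with probability $\varepsilon$. For $v>0$, put $A_i(v)=Ee^{vW_{(i)}}$. An order statistic is a 1-Lipschitz function, so Gaussian concentration and Jensen's inequality give
$$A_i(2v)\le e^{2vEW_{(i)}+2v^2}\le e^{2v^2}A_i(v)^2.\tag{A.1}$$

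**LEMMA A.2.** *Let $m=2j-1$ and $v\le m/32$. Let $k$ be the smaller of $\lfloor m/3\rfloor$ and the number of exposed variables, and put $\zeta^\pm=W_{(j\pm k)}$. Then*
$$e^{-24v\varepsilon}A_j(v)\le Ee^{v\zeta^-}\le Ee^{v\zeta^+}\le e^{48v\varepsilon}A_j(v).$$

**Proof:** If $p_i$ is the density of $W_{(i)}$, then
$$P(W_{(i)}\le x<W_{(i+1)})=\binom miF^i\bar F^{m-i}=\frac{p_iF}{iF'}=\frac{p_{i+1}\bar F}{(m-i)F'}.$$
We have $F/F'\le\sqrt{\pi/2}$ for $x\le0$ and $\bar F/F'\le\sqrt{\pi/2}$ for $x\ge0$. Multiplying by $ve^{vx}$ and integrating gives
$$A_{i+1}-A_i\le v\sqrt{\frac\pi2}\Big(\frac{A_i}i+\frac{A_{i+1}}{m-i}\Big).$$
For $j-\lfloor m/3\rfloor\le i<j+\lfloor m/3\rfloor$, both $i$ and $m-i$ are at least $m/6$. Hence
$$\frac{A_{i+1}}{A_i}\le\frac{1+8v/m}{1-8v/m}\le e^{24v/m}.$$
The count $k$ is independent of the order statistics. The result follows from $Ee^{-24vk/m}\ge e^{-24v\varepsilon}$ and $Ee^{24vk/m}\le\exp\{m\varepsilon(e^{24v/m}-1)\}\le e^{48v\varepsilon}$. □

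**LEMMA A.3.** *Let $\zeta^+=W_{(m)}$, and let $\zeta^-$ be the largest unexposed variable, or $-\infty$ if there is none. Then*
$$0\le1-\frac{Ee^{v\zeta^-}}{A_m(v)}\le\varepsilon\min\Big\{1,\frac{C(1+v)}{\sqrt{\ln(em)}}\Big\}.$$

**Proof:** With $H(a)=1-(1-a)^m$, we have
$$A_m-Ee^{v\zeta^-}=\int ve^{vx}\big\{H(\bar F(x))-H((1-\varepsilon)\bar F(x))\big\}\,dx.\tag{A.2}$$
Concavity gives $H((1-\varepsilon)a)\ge(1-\varepsilon)H(a)$, so (A.2) is at most $\varepsilon A_m$. This proves the first bound, and also the second for bounded $m$.

For large $m$, let $x_0=\sqrt{\ln m}$ and $\theta=2\varepsilon/x_0$. If $x\ge x_0$, then $\bar F(x+\theta)\le e^{-\theta x}\bar F(x)\le(1-\varepsilon)\bar F(x)$. This range therefore contributes at most
$$\int_{\mathbb R}ve^{vx}\{H(\bar F(x))-H(\bar F(x+\theta))\}\,dx=(1-e^{-v\theta})A_m\le v\theta A_m.$$
Since $m\bar F(x_0)\ge c\sqrt{m/\ln m}$, for $x<x_0$ the term in braces in (A.2) is at most $\varepsilon m\{1-0.9\bar F(x_0)\}^{m-1}\le\varepsilon/m$. For the same reason, $A_m\ge e^{vx_0}H(\bar F(x_0))\ge e^{vx_0}/2$. So the range $x<x_0$ contributes at most $2\varepsilon A_m/m$. □

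### Upper bounds

**Proof of Theorem 3.1:** *The statistic $V$.* Let $w_t$ be $y_{it}$ or $y_{it}\pm y_{jt}$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability at least $1-3G^{-10}$ the empirical distribution function of the observed $|w_t|$ is uniformly within $2\varepsilon+2\sqrt{5/n}$ of the clean population one. This is at most $1/4$ for large $n$. Since $\mathrm{Var}(w_t)\le8K$, the error of $V$ is at most $C(\varepsilon+n^{-1/2})$. As $L\le M$, this gives an error of at most $Cr$ for $\hat\delta_g/M$ under outliers, and also for $\hat\sigma_{gh}$ when $M<M_0$.

*The statistic (3.1).* For $I\subset g$, form $\zeta_{It}^\pm$ from the variables $\eta_{it}/\sqrt{\gamma_g}$, $i\in I$, using Lemma A.2 for outliers and Lemma A.3 for missing values. Do the same for $J$.

For missing values, let $D_t=0$. For outliers, let $D_t=1$ if $I$ or $J$ has more than $m/3$ exposed cells. Then $ED_t\le2(3e\varepsilon)^{m/3}\le2\varepsilon^{m/36}\le\tau/4$, because $3e\varepsilon\le\varepsilon^{1/12}$ for $\varepsilon\le1/10$. Whenever $D_t=0$, every mechanism gives
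$$f_{gt}+\sqrt{\gamma_g}\,\zeta_{It}^-\le z_{It}\le f_{gt}+\sqrt{\gamma_g}\,\zeta_{It}^+,$$
and likewise for $J$.

Let $Z$ be any of the three exponentials in (3.1), let $Z^\pm$ be the resulting bounds, and let $\mu$ be the mean of $Z$ with clean data. The factors, $\zeta_I^\pm$ and $\zeta_J^\pm$ are independent, so all these means factorize. In particular, (3.1) equals $\sigma_{gh}$ exactly if each trimmed mean is replaced by its $\mu$. This includes the case $g=h$.

For outliers, take $M_0\ge12$, so that $m\ge M/3$, and take $c_1$ small enough that $u\sqrt K\le m/64$. Lemmas A.2 and A.3 give $|\ln(EZ^\pm/\mu)|\le C\chi$, where
$$\chi=u\varepsilon\ \text{ for outliers},\qquad\chi=\varepsilon\min\Big\{1,\frac{1+u}{\sqrt{\ln(eM)}}\Big\}\ \text{ for missing values}.$$
Using also (A.1) and, for outliers, Lemma A.2 at twice the argument, we obtain
$$\{E(Z^+)^2\}^{1/2}\le C_2e^{C_2u^2}EZ^-,$$
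with $C_2$ depending only on $K$.

Let $\ell_*$ denote $\ell$ for outliers and $\ell_M$ for missing values. Decrease $c_1$ so that $e^{C_2u^2}\le e^{\ell_*/4}$ and, for outliers, $e^{C_2u^2}\le\varepsilon^{-m/144}$. Then
$$e^{C_2u^2}\sqrt\tau\le11e^{\ell_*/4}n^{-1/2}+3\varepsilon^{m/144},$$
where the last term is absent for missing values. Since $e^{\ell_*}\le e+n$, the right-hand side is below $1/(10C_2)$ once $n$ and $M_0$ are large. We may therefore take logarithms in Lemma A.1. With probability at least $1-12G^{-10}$,
$$|\hat\sigma_{gh}-\sigma_{gh}|\le\frac C{u^2}\big(\chi+e^{\ell_*/4}n^{-1/2}+\varepsilon^{m/144}\big),\tag{A.3}$$
again without the last term for missing values.

For outliers, $e^{\ell/4}\le\sqrt e+\varepsilon\sqrt n$, and we may assume $m\ge144$. So (A.3) is at most $C(n^{-1/2}+\varepsilon/L)$.

For missing values, $e^{\ell_M/4}\le\sqrt e+\varepsilon\sqrt{n/\ln(eM)}$. So (A.3) is at most
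$$C\Big(\frac\varepsilon{\ell_M}\min\Big\{1,\sqrt{\frac{\ell_M}{\ln(eM)}}\Big\}+\frac1{\sqrt n}+\frac{\varepsilon}{\ell_M\sqrt{\ln(eM)}}\Big)\le Cr.$$
The same argument, with $Z^+=e^{uy_{it}}$ and $Z^-=(1-b_{it})Z^+$, gives $|\hat\delta_g-\delta_g|\le C(n^{-1/2}+\varepsilon/\ell_M)\le CMr$.

Since $\psi_{gg}=(1-1/M)\sigma_{gg}+\delta_g/M$, a union bound proves the first inequality of the theorem.

*The precision matrix.* This step is the argument of Rothman et al. (2008). Let $\mathbf U=\hat{\boldsymbol\Phi}-\boldsymbol\Phi$, and let $S$ be the support of $\boldsymbol\Phi$, including the diagonal. The matrix $\boldsymbol\Phi$ is feasible in (3.2), and the Hessian of $-\ln\det$ is at least $K^{-2}$ on the feasible set. Comparing objective values and using $|\hat{\boldsymbol\Psi}-\boldsymbol\Psi|_\infty\le\rho$ gives
$$\frac{\|\mathbf U\|_F^2}{2K^2}\le\rho|\mathbf U|_1+\rho|\mathbf U_S|_1-\rho|\mathbf U_{S^c}|_1\le2\rho\sqrt{G+s}\,\|\mathbf U\|_F.$$
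Finally, $\|\hat{\boldsymbol\Theta}_B-\boldsymbol\Theta_B\|_F\le\|\mathbf U\|_F/M$. □

**Proof of Corollary 3.1:** Each column $\boldsymbol\phi_g$ has $|\boldsymbol\phi_g|_1\le R=K\sqrt{d+1}$. Let $\mathbf a_g$ minimize $|\mathbf a|_1$ subject to $|\hat{\boldsymbol\Psi}\mathbf a-\mathbf e_g|_\infty\le R\rho$, where $\mathbf e_g$ is the $g$th unit vector. On the event of Theorem 3.1, $\boldsymbol\phi_g$ is feasible. Hence $|\mathbf a_g|_1\le R$ and $|\boldsymbol\Psi\mathbf a_g-\mathbf e_g|_\infty\le2R\rho$. Multiplying by $\boldsymbol\Phi$ gives $|\mathbf a_g-\boldsymbol\phi_g|_\infty\le2R^2\rho$. The off-diagonal entries exceeding $2R^2\rho$ in absolute value are therefore exactly the links. □

### Disguising a bounded shift

In model (4.1), fix $\alpha\ge0$ and let $[f]_\alpha$ be $f$ clipped to $[-\alpha,\alpha]$. Define
$$\beta_g=\Delta[f_{\pi(g)}]_\alpha,\qquad w_g=f_{p+g}-\beta_g.$$
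Call $(f_1,\dots,f_p,w_1,\dots,w_p)$ the *state*. Given the first $p$ factors, the $w_g$ are independent and normal, with unit variance and mean $\Delta(f_{\pi(g)}-[f_{\pi(g)}]_\alpha)$. The Kullback–Leibler divergence of the law of the state from its law when $\Delta=0$ is therefore
$$p\Delta^2\int_0^\infty x^2F'(x+\alpha)\,dx\le\tfrac12p\Delta^2e^{-\alpha^2/2}.\tag{A.4}$$
Given the state, the clean cells of block $p+g$, centred at $w_g$, are independent $N(\beta_g,1)$ variables. The next two mechanisms alter only these blocks, independently across periods.

*Outliers.* Suppose that $\Delta\alpha\le\varepsilon/2$. The function
$$q(x)=\Big(1+\frac{\varepsilon}{\sqrt{2\pi}}\Big)^{-1}\sup_{|\beta|\le\varepsilon/2}F'(x-\beta)$$
is a density, and $q(x)\ge(1-\varepsilon/2)F'(x-\beta_g)$. As in Huber's model, replace each centred cell, with probability $\varepsilon/2$, by a draw from the density proportional to the difference between these two functions. The centred cells then have density $q$, whatever $\beta_g$ is. Thus the law of the observations given the state does not depend on $(\pi,\Delta)$.

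*Missing values.* Let $\alpha'\ge1$ and suppose that $\Delta\alpha\alpha'\le\varepsilon/8$. Write $\Lambda(x)=e^{\beta x-\beta^2/2}$, with $\beta=\beta_g$. Keep a centred cell of value $x$ with probability $(1-\varepsilon/2)/\Lambda(x)$ if $|x|\le\alpha'$, and with probability $1-\varepsilon/2$ otherwise. In the first range $|\ln\Lambda|\le\varepsilon/4$, so these probabilities lie in $[1-\varepsilon,1]$ and the rule is admissible.

Let $\nu_\beta$ be the law of the recorded centred cell. It agrees with $\nu_0$ on $[-\alpha',\alpha']$, and $\nu_0$ gives probability $\varepsilon/2$ to a missing value. With $W$ standard normal, the chi-squared divergence therefore satisfies
$$\chi^2(\nu_\beta,\nu_0)\le E[(\Lambda(W)-1)^2;|W|>\alpha']+\frac2\varepsilon\big(E[\Lambda(W)-1;|W|>\alpha']\big)^2.$$
Here $|\Lambda(x)-1|\le C|\beta|e^{|x|}$ and $|\Lambda(x)-1-\beta x|\le C\beta^2e^{|x|}$. The term $\beta W$ integrates to zero over $|W|>\alpha'$, and $\beta^2\le\varepsilon$. Hence $\chi^2(\nu_\beta,\nu_0)\le C\beta^2e^{-\alpha'^2/4}$.

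Now use (A.4), the chain rule and $E\beta_g^2\le\Delta^2$. The Kullback–Leibler divergence of one observed period from its law when $\Delta=0$ is at most
$$Cp\Delta^2\big(e^{-\alpha^2/2}+Me^{-\alpha'^2/4}\big).\tag{A.5}$$

### Expansion of sets by exposed cells

For a vector $\mathbf y$ with indicators $\mathbf b$, let $\mathcal S(\mathbf y,\mathbf b)$ be the set of vectors that agree with $\mathbf y$ on all unexposed coordinates. If $\mathbf y$ has law $P$, let $P^*(A)$ be the probability that $\mathcal S(\mathbf y,\mathbf b)$ meets $A$. Clearly $P^*(A)\ge P(A)$. This is a capacity of the kind used in robust testing by Huber and Strassen (1973). We apply it only to $\sigma$-compact sets, whose projections and sections are again $\sigma$-compact, so all events below are measurable.

**LEMMA A.4.** *If $P=N(\mathbf 0,\boldsymbol\Sigma)$ and the condition number of $\boldsymbol\Sigma$ is at most $\kappa$, then $P^*(A)\ge P(A)^{1-\varepsilon/(2\kappa)}$.*

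**Proof:** We first show that $Q^*(A)\ge Q(A)^{1-\varepsilon}$ for every product measure $Q$. This also follows from Finner (1992).

We use induction on the dimension, the case of dimension zero being trivial. Assume $Q(A)>0$. Let $a(x)$ be the probability of the section of $A$ with first coordinate $x$, and let $\bar a=\sup_xa(x)$. Conditioning on whether the first coordinate is exposed gives
$$Q^*(A)\ge(1-\varepsilon)E\,a(y_1)^{1-\varepsilon}+\varepsilon\bar a^{1-\varepsilon}\ge(1-\varepsilon)Q(A)\bar a^{-\varepsilon}+\varepsilon\bar a^{1-\varepsilon}\ge Q(A)^{1-\varepsilon}.$$
The last step is the weighted inequality of arithmetic and geometric means.

Now write $\mathbf y=\mathbf y^{(1)}+\mathbf y^{(2)}$, with independent Gaussian terms and $\mathbf y^{(2)}\sim N(\mathbf 0,\lambda_{\min}(\boldsymbol\Sigma)\mathbf I)$. Given $\mathbf y^{(1)}$, the law of $\mathbf y$ is a product measure. Hence $P^*(A)\ge EY^{1-\varepsilon}$, where $Y=\Pr(\mathbf y\in A\mid\mathbf y^{(1)})$.

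Nelson's (1973) inequality states that, if the squared canonical correlations of jointly Gaussian $\mathbf y$ and $\mathbf y^{(1)}$ are at most $\varrho$, then
$$\|E\{h(\mathbf y)\mid\mathbf y^{(1)}\}\|_{L^{1+\varepsilon}}\le\|h(\mathbf y)\|_{L^{1+\varrho\varepsilon}}.$$
Here we can take $\varrho=1-1/\kappa$. With $h$ the indicator of $A$, we obtain
$$EY^{1+\varepsilon}\le P(A)^{(1+\varepsilon)/(1+\varrho\varepsilon)}\le P(A)^{1+\varepsilon/(2\kappa)}.$$
The lemma follows from $P(A)^2=(EY)^2\le EY^{1-\varepsilon}\,EY^{1+\varepsilon}$. □

### Lower bounds

**Proof of Theorem 4.1:** Pairs of blocks and periods are independent, so it suffices to treat one pair in one period. Let $P_0$ and $P_1$ be the clean laws of its $2M$ cells without and with the link.

*Case 1: $\Delta\le\varepsilon/\{4\sqrt{M\ln(2/\varepsilon)}\}$.* Apply the outlier mechanism above with $\alpha^2=4M\ln(2/\varepsilon)$, obtaining laws $Q_0$ and $Q_1$. The two states can be coupled to agree unless the first factor exceeds $\alpha$ in absolute value. So the total variation distance between $Q_0$ and $Q_1$ is at most $\omega=e^{-\alpha^2/2}=(\varepsilon/2)^{2M}$.

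The measure $(1-\omega)\max(Q_0,Q_1)$ then has mass at most one. Hence there are probability laws $R_0$ and $R_1$ with
$$(1-\omega)Q_0+\omega R_0=(1-\omega)Q_1+\omega R_1.$$
Expose the cells a second time, independently, with probability $\varepsilon/2$. With probability $\omega$ all $2M$ cells are exposed, and we then replace them by a draw from $R_0$ or $R_1$, respectively. The final laws agree, and each cell has been exposed independently with probability at most $\varepsilon$.

*Case 2: $\Delta\le\varepsilon/(24M)$.* The likelihood ratio of the two factors of the pair, say $(f,f')$, is $\exp(\Delta ff'-\Delta^2f^2/2)$. Under the unlinked model, its moment of order $a=1/(2\Delta)$ is $\{1-a(a-1)\Delta^2\}^{-1/2}\le2$. Its reciprocal has the same moment under the linked model. If $P_0(A)\le1/2$, Hölder's inequality gives
$$P_1(A)\le2^{2\Delta}P_0(A)^{1-2\Delta}\le P_0(A)^{1-4\Delta}.$$
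Both covariance matrices have condition number at most $3M$, and $4\Delta\le\varepsilon/(6M)$. By Lemma A.4,
$$P_0(A)\le\tfrac12\ \Longrightarrow\ P_1(A)\le P_0^*(A),\tag{A.6}$$
and the same holds with the two indices exchanged.

Say that $(\mathbf y,\mathbf b)$ and $(\mathbf y',\mathbf b')$ are *related* if $y_i=y_i'$ whenever $b_i=b_i'=0$. This is a closed relation, and it holds exactly when $\mathcal S(\mathbf y,\mathbf b)$ meets $\mathcal S(\mathbf y',\mathbf b')$. Let $\mu_0$ and $\mu_1$ be the joint laws of cells and indicators in the two models. By Strassen (1965, Theorem 11), two laws on Polish spaces have a coupling supported on a closed relation if, for every open $U$,
$$\mu_1(U)\le\mu_0(\text{points related to some point of }U).\tag{A.7}$$

Given $U$, let $A$ be the union of the sets $\mathcal S(\mathbf y',\mathbf b')$ over $U$. This set is open. The right-hand side of (A.7) is $P_0^*(A)$, while
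$$\mu_1(U)\le1-P_1^*(A^c)\le P_1(A).$$
There are three possibilities.

- If $P_0(A)\le1/2$, then (A.6) gives (A.7).
- If $P_1(A^c)\le1/2$, the exchanged form of (A.6) gives $P_1^*(A^c)\ge P_0(A^c)$. Thus $\mu_1(U)\le P_0(A)\le P_0^*(A)$.
- Otherwise, $\mu_1(U)\le P_1(A)<1/2<P_0(A)\le P_0^*(A)$.

So the coupling exists. Under it, set $x_i=y_i$ if $b_i=0$, and $x_i=y_i'$ otherwise. Then $\mathbf x$ belongs to both $\mathcal S(\mathbf y,\mathbf b)$ and $\mathcal S(\mathbf y',\mathbf b')$. Its conditional laws given $(\mathbf y,\mathbf b)$ and given $(\mathbf y',\mathbf b')$ are the required mechanisms. □

**Proof of Theorem 4.2:** For outliers, $r$ is at most twice the largest of $n^{-1/2}$, $\varepsilon/\sqrt\ell$, $\varepsilon/\sqrt{M\ln(1/\varepsilon)}$ and $\varepsilon/M$. For missing values, it is at most twice the larger of the two terms in (2.3). For each of these terms, we give a family with $\Delta$ of that order in which any rule misidentifies some member with probability at least $1/2$.

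For $\varepsilon/\sqrt{M\ln(1/\varepsilon)}$ and $\varepsilon/M$, take the two models of Theorem 4.1.

For the other terms, note that at most $p!/\lceil p/2\rceil!$ permutations differ from a given one in fewer than $p/2$ places. A greedy choice therefore gives $N_0\ge\lceil p/2\rceil!$ permutations that differ pairwise in at least $p/2$ places. As $p\ge5$, we have $N_0\ge6$ and $\ln N_0\ge cp\ln G$. For a small absolute constant $c_2$, equip the corresponding models as follows.

- For $n^{-1/2}$, take $\Delta=c_2/\sqrt n$ and $\alpha=0$, and leave the data unchanged.
- For $\varepsilon/\sqrt\ell$, take $\Delta=c_2\varepsilon/\sqrt\ell$ and the outlier mechanism with $\alpha^2=2\ell$.
- For the second term of (2.3), take $\Delta=c_2\varepsilon/\sqrt{\ell_M(\ell_M+\ln M)}$ and the deletion mechanism with $\alpha^2=2\ell_M$ and $\alpha'^2=4(\ell_M+\ln M)$. Here $\Delta^2\le c_2^2\varepsilon^2/\ln(eM)$.

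In each case, (A.4) or (A.5) bounds the divergence per period from a common reference law, that with $\Delta=0$, by $Cc_2^2p/n$. Over $T$ periods the divergence is at most $Cc_2^2p\ln G$, which is below $0.1\ln N_0$ for small $c_2$. By Fano's inequality, the average probability of misidentification is at least $0.9-\ln2/\ln6>1/2$.

In every family, distinct members have different sets of links, which proves (c). Their matrices $\boldsymbol\Psi$ differ by $\Delta$ in some entry. By (4.2), their matrices $\boldsymbol\Theta_B$ are at least $\Delta\sqrt{p/2}/(5M)$ apart in Frobenius norm. An estimate with error below half of either distance would identify the member. This proves (a) and (b). □
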